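\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}

\newcommand{\X}{\mathcal{X}}
\newcommand{\LX}{\mathcal{L}(\X)}
\newcommand{\Q}{\underline{Q}}
\newcommand{\T}{\underline{T}}
\newcommand{\Pl}{\underline{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{Pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Imprecise Continuous-Time Markov Chains:\\ Near-Optimal Computational Methods and Lower Bounds}
\author{Claude}
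\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lower expectations for an imprecise continuous-time Markov chain are computed by repeatedly evaluating its lower transition rate operator. For a normalised horizon $\tau$ and a maximal error $\eps$, Erreygers and De Bock guarantee that $O(\tau^2/\eps)$ evaluations are enough. We give an explicit method that needs $O(\tau+\sqrt{\tau\ln\tau/\eps})$ evaluations, for any number of states and without assuming ergodicity. We also show that every method, even a randomised one, needs $\Omega(\tau+\sqrt{\tau/\eps})$ evaluations. Away from $\eps\approx1/\tau$ we close the gap: the optimal number is of order $\sqrt{\tau/\eps}$ if $\eps\le\tau^{-1-\kappa}$ for a fixed $\kappa>0$, and is asymptotically equal to $\tau$ if $\eps\tau/\ln\tau\to\infty$.
\end{abstract}

\section{Introduction}

An imprecise continuous-time Markov chain describes a jump process whose transition rates are only known to lie in some set \citep{skulj15,krak17,debock17}. Its lower expectations satisfy a non-linear differential equation, which is also the Bellman equation of a continuous-time Markov decision process. Each evaluation of the right-hand side involves one optimisation problem per state. The number of evaluations is therefore the natural measure of the cost of a numerical method.

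\citet[Theorem~6]{edb17}, improving on \citet{krak17}, give an adaptive method that attains a maximal error $\eps$ over a normalised horizon $\tau$ with at most $\lceil\max\{\tau,2\tau^2/\eps\}\rceil$ evaluations. The later normal cone method of \citet{skulj20} is often much faster for polyhedral sets of rates, but in unfavourable cases its steps are comparable to those of the grid methods. For decision processes with an explicit list of actions, \citet{frsz16} construct piecewise polynomial approximations of orders $k=2,3,4$ on $O(\tau(\tau/\eps)^{1/k})$ intervals. They do this by locating the changes of optimal action inside each interval. All of these guarantees are obtained by adding up local errors, and the resulting bounds are superlinear in $\tau$.

Our first main result is a method whose discretisation error does not add up in this way. Apart from a truncation error that can be made negligible, it only pays for changes of the step size and for its first and last steps. It needs $O(\tau+\sqrt{\tau\ln\tau/\eps})$ evaluations and no other access to the model. In particular, an error of order $\ln\tau/\tau$ is attained with $O(\tau)$ evaluations. For that error, the bound of Erreygers and De Bock is nearly cubic in $\tau$, and the number of intervals of the fourth-order method of Fearnley et al.\ is nearly $\tau^{3/2}$.

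Our second main result is that $\Omega(\tau+\sqrt{\tau/\eps})$ evaluations are necessary for every method that learns about the model through evaluations. Together with two refinements of the upper bound, this determines the optimal cost up to a constant factor whenever $\eps=\tau^{-\alpha}$ with a fixed $\alpha\neq1$, and also whenever one of $\tau$ and $\eps$ is fixed. Theorem~\ref{the:main} contains the precise statement. The proofs are in the two appendices.

\section{Mathematical preliminaries}

We write $\psi_t(k):=e^{-t}t^k/k!$ for the Poisson probabilities. The symbols $\E$ and $\Prob$ always refer to ordinary, precise, auxiliary random variables.

\subsection{Functions and norms}

Let $\X$ be a finite state space and $\LX$ the space of real functions on $\X$. Inequalities between functions are pointwise, and real numbers are identified with constant functions. We use the maximum norm $\norm{f}$ and the seminorms $\norm{f}_v:=\max f-\min f$ and $\norm{f}_c:=\norm{f}_v/2$. For a non-negatively homogeneous operator $A$ on $\LX$, we let $\norm{A}:=\sup\{\norm{Af}\colon\norm{f}=1\}$.

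\subsection{Lower transition operators and rate operators}

A \emph{lower transition operator} is a superadditive, non-negatively homogeneous operator $\T$ with $\T f\ge\min f$ for all $f$. Such an operator is monotone, concave and non-expansive, and it commutes with the addition of constants. A \emph{lower transition rate operator} is a superadditive, non-negatively homogeneous operator $\Q$ that vanishes on constants and satisfies $[\Q\mathbb{I}_x](y)\ge0$ for $x\ne y$, where $\mathbb{I}_x$ is the indicator of $x$. A transition rate matrix $Q$ \emph{dominates} $\Q$ if $Qf\ge\Q f$ for all $f$.

We use two known facts; see \citet[Proposition~3 and Appendix~A]{edb17}, where the second is quoted from \citet{krak17}.
\begin{itemize}
\item[F1:] For $\delta\ge0$, the operator $I+\delta\Q$ is a lower transition operator if and only if $\delta\norm{\Q}\le2$.
\item[F2:] For every $g\in\LX$ there is a dominating matrix $Q$ with $Qg=\Q g$. Every dominating matrix satisfies $\norm{Q}\le\norm{\Q}$.
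\end{itemize}

\section{Imprecise continuous-time Markov chains}

The lower expectation of $f$ at time $t$, as a function of the initial state, is the unique solution $\T_tf$ of
\begin{equation}\label{eq:ode}
\frac{\mathrm d}{\mathrm dt}\T_tf=\Q\,\T_tf,\qquad \T_0f=f;
\end{equation}
see \citet{skulj15} and \citet{krak17}. \citet{debock17} shows that the $\T_t$ are lower transition operators, and that
\begin{equation}\label{eq:limit}
\T_{s+t}=\T_s\T_t\qquad\text{and}\qquad\T_t=\lim_{n\to\infty}\Bigl(I+\frac tn\Q\Bigr)^n .
\end{equation}

To approximate $\T_tf$ for a non-constant $f$, we first normalise. Put $\tau:=\max\{2,t\norm{\Q}/2\}$, and replace $\Q$ by $(t/\tau)\Q$, the function $f$ by $(f-\min f)/\norm{f}_v$ and the error $\eps$ by $\eps/\norm{f}_v$. From now on we therefore assume that
\begin{equation}\label{eq:normal}
\norm{\Q}\le2,\qquad 0\le f\le1,\qquad\tau\ge2,
\end{equation}
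and the task is to approximate $\T_\tau f$. By F1, $\Pl:=I+\Q$ is a lower transition operator.

A \emph{method} is given $\X$, $f$, $\tau$ and $\eps$. It may submit arbitrary functions $g$, chosen adaptively, and receives $\Q g$ in return. Let $N(\tau,\eps)$ be the least number of evaluations with which a deterministic method can approximate $\T_\tau f$ up to $\eps$ in the maximum norm, for all $\X$, $\Q$ and $f$ that satisfy Eqn.~\eqref{eq:normal}.

For the lower bounds we allow more. Let $N^*(\tau,\eps)\le N(\tau,\eps)$ be the corresponding number if the method may be randomised, has to succeed only with probability $2/3$ on each instance, and receives with each $\Q g$ some dominating matrix $Q$ such that $Qg=\Q g$. This includes methods that use exponentials of minimising matrices.

\begin{theorem}\label{the:main}
There are absolute constants $c,C>0$ such that, for all $\tau\ge2$ and $0<\eps\le1/4$,
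\[
c\Bigl(\tau+\sqrt{\tau/\eps}\Bigr)\le N^*(\tau,\eps)\le N(\tau,\eps)\le C\Bigl(\tau+\sqrt{\tau\ln\tau/\eps}\Bigr).
\]
Furthermore:
\begin{itemize}
\item[(i)] for every $\kappa>0$ there is a $C_\kappa$ such that $N(\tau,\eps)\le C_\kappa\sqrt{\tau/\eps}$ whenever $\eps\le\tau^{-1-\kappa}$;
\item[(ii)] if $\tau\to\infty$ and $\eps\tau/\ln\tau\to\infty$, then $N^*(\tau,\eps)/\tau\to1$ and $N(\tau,\eps)/\tau\to1$.
\end{itemize}
\end{theorem}

The upper bounds follow from Corollary~\ref{cor:cost}, and the lower bounds from Propositions~\ref{prop:lowtime} and~\ref{prop:lowerror}. Thus the first term of the bound $\lceil\max\{\tau,2\tau^2/\eps\}\rceil$ of \citet{edb17} is asymptotically optimal, constant included, while the second can be reduced to less than its square root.

\section{Approximation methods}\label{sec:methods}

Like the methods of \citet{edb17}, ours is built from steps of the form $I+\delta\Q$. There are two differences. We group the steps into blocks and end each block by taking a weighted sum of its iterates. And we use a grid that is coarse in the middle of the time interval and fine near both ends.

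\subsection{Using blocks}

We do not compare the iterates with the solution itself, but with an average of the solution over nearby times. Because $\Q$ is concave, such an average satisfies Eqn.~\eqref{eq:ode} as an inequality. This observation underlies the error analysis of monotone schemes by \citet{krylov00}; see \citet{bjkl23} for a semigroup version. What we add is a choice of averages and blocks that fit together so closely that a block carries the average forward with almost no loss.

\begin{definition}
A \emph{subsolution} is a measurable map $y\colon\R\to\LX$ such that $0\le y(s)\le1$ and $y(s+r)\le\T_ry(s)$ for all $s\in\R$ and $r\ge0$.
\end{definition}

Fix $K\in\N$ and a real number $m>0$. Let $Z$ be the sum of $K$ independent random variables with density $e^{-|r|}/2$, and let
\[
A_\delta y(s):=\E\,y(s+\delta Z).
\]

\begin{definition}
An operator $B$ on $\LX$ is a \emph{$(K,m)$-block of scale $\delta>0$ and defect $\eta$} if
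\begin{itemize}
\item[B1:] $B$ is monotone, and $B(g-a)\ge Bg-a$ for all $g\in\LX$ and all constants $a\ge0$;
\item[B2:] $0\le Bg\le\T_{m\delta}\,g$ for all $g\ge0$;
\item[B3:] $B(A_\delta y(s))\ge A_\delta y(s+m\delta)-\eta$ for all subsolutions $y$ and all $s\in\R$.
\end{itemize}
\end{definition}

We use two kinds of blocks, and both cost at most $K$ evaluations. The first is a truncated Poisson mixture. Such mixtures are known to give one-sided bounds for decision processes \citep{bs11,bhhk15}, which is property B2. The new property is B3.

\begin{proposition}\label{prop:poisson}
If $0<m<K$ and $0<\delta\le1$, then the \emph{Poisson block}
\[
B:=\sum_{k=0}^{K-1}\psi_m(k)(I+\delta\Q)^k
\]
is a $(K,m)$-block of scale $\delta$ and defect $\exp\bigl(-(K-m)^2/(2K)\bigr)$.
\end{proposition}

The defect of a Poisson block does not decrease with $\delta$, so $K$ has to grow logarithmically with the required precision. The second kind of block avoids this. It combines the weights of the linear strong stability preserving methods of \citet{gst01} with an integrating factor, as in \citet{lawson67}.

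\begin{proposition}\label{prop:taylor}
Let $K\in\N$, $0<\delta\le1$ and $h:=\delta/8$. Then the \emph{Taylor block}
\[
B:=e^{-h}\sum_{k=0}^{K}\Biggl(\frac1{k!}\sum_{j=0}^{K-k}\frac{(-1)^j}{j!}\Biggr)(I+h\Pl)^k
\]
is a $(K,1/8)$-block of scale $\delta$ and defect $h^K$.
\end{proposition}

The defect can thus have any order in $h$, even though $t\mapsto\T_tf$ need not be twice differentiable.

\subsection{Using a graded grid}

By B3, a long run of blocks of one scale loses only the sum of their defects. It remains to pass from $f$ to a wide average at the start, and from a wide average to $\T_\tau f$ at the end. We do this gradually. Changing the variance of the average by $\sigma^2$, at a distance $a$ from the nearest end of the time interval, turns out to cost $O(\sigma^2/a)$.

\begin{algo}[Graded approximation]\label{alg:graded}
The parameters are $K,q,b\in\N$, an integer $J\ge0$ and $m>0$, with $L:=qm\ge K$. Put
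\[
n:=2^J,\qquad\delta:=\frac{\tau}{m\bigl(b+2q(n-n^{-2})\bigr)}\le\frac{\tau}{mb},\qquad\delta_j:=4^{j-J}\delta,
\]
and let $B_j$ be a $(K,m)$-block of scale $\delta_j$, for $j=0,\dots,J$.
\begin{enumerate}
\item Set $g:=f$.
\item For $j=0,1,\dots,J-1$, apply $g\gets B_jg$ a total of $7q2^j$ times.
\item Apply $g\gets B_Jg$ a total of $b$ times.
\item For $j=J-1,\dots,1,0$, apply $g\gets B_jg$ a total of $7q2^j$ times.
\item Return $g$.
\end{enumerate}
\end{algo}

With either kind of block, this takes at most $K(b+14qn)$ evaluations. Each is accompanied by a constant number of vector operations, and only a constant number of vectors is stored.

\begin{theorem}\label{the:graded}
If $B_0,\dots,B_J$ have defect at most $\eta$, then the output $g$ of Algorithm~\ref{alg:graded} satisfies
\[
0\le\T_\tau f-g\le\eps':=\frac{24K\delta}{Ln}+\frac{4L\delta}{n^2}+(14J+4)e^{-L/5}+(b+14qn)\eta .
\]
\end{theorem}

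The output never exceeds the lower expectation, so it is itself a valid lower bound. For a given $\delta$, the length $b$ of the central run only affects the last term of $\eps'$.

\begin{example}
Let $\tau=10^4$ and $\eps=10^{-4}$. The bound of \citet{edb17} is $2\times10^{12}$ evaluations. We use Poisson blocks with $m=100$, $K=200$, $q=2$, $J=10$ and $b=25{,}000$. Then $\delta\le0.004$ and $\eta=e^{-25}$, so $\eps'<0.98\times10^{-4}$. This takes fewer than $1.1\times10^7$ evaluations. Both figures are a priori guarantees, not measurements.
\end{example}

\subsection{Choosing the parameters}

\begin{corollary}\label{cor:cost}
Let $\tau\ge2$ and $0<\eps\le1/4$. The parameters of Algorithm~\ref{alg:graded} can be chosen such that $\eps'\le\eps$ and the number of evaluations is at most
\begin{itemize}
\item[(a)] $2\tau+O\bigl(\sqrt{(\tau/\eps)\ln(\tau/\eps)}\bigr)$, with Poisson blocks;
\item[(b)] $C_\kappa\sqrt{\tau/\eps}$, with Taylor blocks, if $\eps\le\tau^{-1-\kappa}$ for some $\kappa>0$;
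\item[(c)] $(1+o(1))\tau$, with Poisson blocks, if $\tau\to\infty$ and $\eps\tau/\ln\tau\to\infty$.
\end{itemize}
\end{corollary}

The general upper bound of Theorem~\ref{the:main} follows from (b) with $\kappa=1$ if $\eps\le\tau^{-2}$. Otherwise $\ln(\tau/\eps)\le3\ln\tau$, and it follows from (a).

\section{Lower bounds}\label{sec:lower}

Each of the two terms in the lower bound has its own cause. In both constructions, a small part of the model is hidden in such a way that one evaluation can reveal very little of it.

\subsection{The cost of a long horizon}

The first construction hides a path of length almost $\tau$, which can only be discovered one link at a time. Arguments of this type are standard in the complexity theory of convex optimisation \citep{ny83}.

\begin{proposition}\label{prop:lowtime}
For all $\tau\ge2$ and $0<\eps\le1/4$, we have $N^*(\tau,\eps)\ge\max\{1,\tau-2\sqrt\tau\}\ge\tau/6$.
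\end{proposition}

\subsection{The cost of a small error}

In the second construction, a state integrates a concave function along a spiral that is generated by a precise chain on a cycle. The exponent of $\eps$ is the familiar one for the deterministic integration of convex functions; see \citet{np94}. The dependence on $\tau$ arises because the spiral makes on the order of $\sqrt\tau$ turns.

\begin{proposition}\label{prop:lowerror}
If $\tau\ge2$ and $\sqrt{\tau/\eps}\ge600\tau$, then $N^*(\tau,\eps)\ge\sqrt{\tau/\eps}/1200$. For deterministic methods, this bound already holds on a state space with at most $11\sqrt\tau+2$ states.
\end{proposition}

If $\sqrt{\tau/\eps}<600\tau$, then Proposition~\ref{prop:lowtime} gives $N^*(\tau,\eps)\ge\sqrt{\tau/\eps}/3600$. The two propositions therefore imply all the lower bounds in Theorem~\ref{the:main}.

\section{Conclusion}

The worst-case number of evaluations needed to approximate $\T_\tau f$ is of order $\tau+\sqrt{\tau/\eps}$, up to a factor $\sqrt{\ln\tau}$. We have removed this factor for $\eps\ge\ln\tau/\tau$ and for $\eps\le\tau^{-1-\kappa}$. We have not removed it in between, and in particular we do not know whether $O(\tau)$ evaluations suffice for $\eps=1/\tau$.

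The lower bounds use large state spaces, and they only concern methods that access $\Q$ through evaluations. They leave room for faster methods on a fixed state space, and for methods that inspect a short list of actions. The third- and fourth-order methods of \citet{frsz16} are of the latter kind, and for a fixed model and horizon they have a better exponent of $\eps$. We have not optimised our constants, and the practical performance of Algorithm~\ref{alg:graded} remains to be tested.

\appendix

\section{Extra material and proofs for Section~\ref{sec:methods}}

In this appendix, $u(s):=\T_sf$ for $s\ge0$ and $u(s):=1$ for $s<0$. Since $\Q u(s)=\Pl u(s)-u(s)$ takes values in $[-1,1]$,
\begin{equation}\label{eq:lip}
\norm{u(s)-u(r)}\le|s-r|\qquad\text{for all }r,s\ge0 .
\end{equation}
For an integrable $\phi\colon\R\to\R$, we write $(\phi*y)(s):=\int\phi(r)y(s-r)\,\mathrm dr$.

\begin{lemma}\label{lem:sub}
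The map $u$ is a subsolution. For any subsolution $y$, the following hold.
\begin{itemize}
\item[(i)] For any real random variable $Y$, the map $s\mapsto\E\,y(s+Y)$ is a subsolution.
\item[(ii)] For any $s^*\in\R$, the map that equals $y(s)$ for $s\le s^*$ and $\T_{s-s^*}y(s^*)$ for $s\ge s^*$ is a subsolution.
\item[(iii)] If $\phi\ge0$ is absolutely continuous and $\phi,\phi'$ are integrable, then $\Q(\phi*y)\ge\phi'*y$.
\end{itemize}
\end{lemma}
\begin{proof}
For $u$, the defining inequality is an equality if $s\ge0$, and its right-hand side is $1$ if $s<0$. Statement (i) is Jensen's inequality for the concave operator $\T_r$. In (ii), the only non-trivial case is $s<s^*<s+r$, where
\[
\T_{s+r-s^*}y(s^*)\le\T_{s+r-s^*}\T_{s^*-s}y(s)=\T_ry(s).
\]
For (iii), homogeneity lets us assume that $\int\phi=1$. Then $w:=\phi*y$ is a subsolution by (i), and it is continuously differentiable with $w'=\phi'*y$. Divide $w(s+r)-w(s)\le\T_rw(s)-w(s)$ by $r$ and let $r\downarrow0$.
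\end{proof}

The next lemma takes the rates that are optimal for one horizon and rescales them in time to fit another horizon. This is a classical way of proving semiconcavity in optimal control \citep{cs04}.

\begin{lemma}\label{lem:frozen}
Let $g\in\LX$, $a>0$ and $0<\delta\le1$. There are stochastic matrices $M_0,M_1,\dots$ such that, with $M(t):=\sum_k\psi_{t/\delta}(k)M_k$,
\[
M(a)g=\T_ag,\qquad M(t)w\ge\T_tw,\qquad M_kw\ge(I+\delta\Q)^kw
\]
for all $w\in\LX$, $t\ge0$ and $k\ge0$.
\end{lemma}
\begin{proof}
For each $n\in\N$, use F2 to choose, one after the other, dominating matrices $Q_1,\dots,Q_n$ such that
\[
\Bigl(I+\frac anQ_n\Bigr)\cdots\Bigl(I+\frac anQ_1\Bigr)g=\Bigl(I+\frac an\Q\Bigr)^ng .
\]
The matrices $P_i:=I+\delta Q_i$ are stochastic by F1 and F2. For $k\le n$, let $M_{n,k}$ be the average of the products $P_{i_k}\cdots P_{i_1}$ over all $i_1<\dots<i_k$. It is stochastic, and $M_{n,k}w\ge(I+\delta\Q)^kw$ by monotonicity. If $v:=t/(n\delta)\le1$, then $I+\frac tnQ_i=(1-v)I+vP_i$, and hence
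\[
\sum_{k=0}^n\binom nkv^k(1-v)^{n-k}M_{n,k}w=\Bigl(I+\frac tnQ_n\Bigr)\cdots\Bigl(I+\frac tnQ_1\Bigr)w\ge\Bigl(I+\frac tn\Q\Bigr)^nw,
\]
with equality if $t=a$ and $w=g$. The matrices $M_{n,k}$ do not depend on $t$ or $w$. Pass to a subsequence along which $M_{n,k}$ has a limit $M_k$ for every $k$. The binomial weights converge to $\psi_{t/\delta}$ in $\ell^1$, so the claims follow from Eqn.~\eqref{eq:limit}.
\end{proof}

\begin{lemma}\label{lem:shift}
Let $Y$ be a symmetric random variable with finite variance, and let $0<a\le r$. Then
\begin{align}
\E\,u(r+Y)&\le u(r)+\E Y^2/a+\Prob(|Y|>a),\label{eq:widen}\\
\T_a\bigl(\E\,u(r+Y)\bigr)&\ge u(r+a)-3\,\E Y^2/a-\Prob(|Y|>a).\label{eq:narrow}
\end{align}
\end{lemma}
\begin{proof}
Consider any $M$ from Lemma~\ref{lem:frozen} with $\delta=1$. For $t>0$, the first two derivatives of $\psi_t(k)$ with respect to $t$ are $\psi_t(k)$ times $(k-t)/t$ and $((k-t)^2-k)/t^2$, respectively. Under $\psi_t$, these factors have mean zero and second moments $1/t$ and $2/t^2$. The Cauchy--Schwarz inequality gives
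\[
\norm{M'(t)w}\le\norm{w}_c/\sqrt t\qquad\text{and}\qquad\norm{M''(t)w}\le\sqrt2\,\norm{w}_c/t .
\]
We integrate, and use that $\int_s^t(t-v)v^{-1}\,\mathrm dv=t\ln(t/s)-t+s\le(t-s)^2/s$. For $s>0$ and $t\ge0$, this yields
\begin{align}
\norm{M(t)w-M(s)w}&\le2\norm{w}_c\,|\sqrt t-\sqrt s|\le2\norm{w}_c\,|t-s|/\sqrt s,\label{eq:first}\\
\norm{M(t)w-M(s)w-(t-s)M'(s)w}&\le\sqrt2\,\norm{w}_c\,(t-s)^2/s.\label{eq:second}
\end{align}
If $M$ is chosen for the function $f$ and the horizon $s$, then $u(t)-u(s)\le M(t)f-M(s)f\le|\sqrt t-\sqrt s|$. Exchanging $s$ and $t$, and using continuity for $t=0$, we obtain
\begin{equation}\label{eq:sqrt}
\norm{u(t)-u(s)}\le|\sqrt t-\sqrt s|\le|t-s|/\sqrt s .
\end{equation}
This estimate is a form of the asymptotic regularity theorem of \citet{bb96}.

Now replace $Y$ by zero on the event $|Y|>a$. This changes $\E\,u(r+Y)$ by at most $\Prob(|Y|>a)$, preserves the symmetry and does not increase $\E Y^2$. We may therefore assume that $|Y|\le a$.

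With $M$ chosen for $f$ and the horizon $r$, Eqn.~\eqref{eq:second} gives
\[
u(r+Y)\le M(r+Y)f\le u(r)+YM'(r)f+Y^2/r .
\]
Taking expectations proves Eqn.~\eqref{eq:widen}.

Next, choose $M$ for $g:=\E\,u(r+Y)$ and the horizon $a$, and let $\Delta:=M(a-Y)-M(a)$. Then
\[
u(r+a)=\T_{a-Y}u(r+Y)\le M(a)u(r+Y)+\Delta u(r)+\Delta\bigl(u(r+Y)-u(r)\bigr).
\]
The first term on the right has expectation $M(a)g=\T_ag$. By Eqn.~\eqref{eq:second} and $\E Y=0$, the second has expectation at most $\E Y^2/a$. By Eqns.~\eqref{eq:first} and~\eqref{eq:sqrt}, the third is at most $2Y^2/\sqrt{ar}\le2Y^2/a$. This proves Eqn.~\eqref{eq:narrow}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:poisson}]
The operator $B$ is a non-negative combination of lower transition operators with total weight at most one, which gives B1. For $g\ge0$, Lemma~\ref{lem:frozen} with $a=m\delta$ gives
\[
\T_{m\delta}\,g=\sum_{k=0}^\infty\psi_m(k)M_kg\ge\sum_{k=0}^\infty\psi_m(k)(I+\delta\Q)^kg\ge Bg\ge0,
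\]
which is B2.

For B3, let $\gamma_k(r):=\delta^{-k}r^{k-1}e^{-r/\delta}/(k-1)!$ for $r\ge0$, and $\gamma_k(r):=0$ for $r<0$. The variable $\delta Z$ is distributed as $G-G'$, where $G$ and $G'$ are independent with density $\gamma_K$. Hence $A_\delta y=\gamma_K*\tilde y$, where $\tilde y(s):=\E\,y(s+G)$ is a subsolution. For $k\ge2$, the density $\gamma_k$ is absolutely continuous and $\gamma_k+\delta\gamma_k'=\gamma_{k-1}$. Lemma~\ref{lem:sub}(iii) and monotonicity therefore give
\[
(I+\delta\Q)^k(\gamma_K*\tilde y)\ge\gamma_{K-k}*\tilde y\qquad\text{for }0\le k<K .
\]
By the binomial theorem, the function
\[
r\mapsto\gamma_K(r+m\delta)-\sum_{k=0}^{K-1}\psi_m(k)\gamma_{K-k}(r)
\]
vanishes for $r\ge0$. It is non-negative for $r<0$, and its integral is $\eta_0:=\sum_{k\ge K}\psi_m(k)$. Since $\tilde y\le1$, we conclude that $B(A_\delta y(s))\ge A_\delta y(s+m\delta)-\eta_0$. Finally, Chernoff's bound gives $-\ln\eta_0\ge\int_m^K\ln(v/m)\,\mathrm dv\ge(K-m)^2/(2K)$.
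\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:taylor}]
Let $F:=I+h\Pl$. For $0\le k\le i$ and $v\in[0,1]$, define
\[
\alpha_{i,k}(v):=\frac{v^k}{k!}\sum_{j=0}^{i-k}\frac{(-v)^j}{j!}.
\]
These numbers are non-negative, because the terms of the alternating sum do not increase in absolute value. They satisfy the polynomial identity
\begin{equation}\label{eq:gen}
\sum_{k=0}^i\alpha_{i,k}(v)(1+z)^k=\sum_{k=0}^i\frac{(vz)^k}{k!},
\end{equation}
and $B=e^{-h}\sum_k\alpha_{K,k}(1)F^k$. The operator $F$ is monotone, and $F(g-a)=Fg-(1+h)a$ for constants $a$. Hence Eqn.~\eqref{eq:gen} with $z=h$ gives B1.

For B2, let $g\ge0$, so that clearly $Bg\ge0$. Put $V_i(v):=\sum_k\alpha_{i,k}(v)F^kg$ and $U(v):=e^{vh}\T_{vh}g$. Then $U'=h\Pl U\ge0$. Differentiating Eqn.~\eqref{eq:gen} with respect to $v$ and comparing coefficients of the powers of $1+z$, we find that, for $i\ge1$,
\[
V_i'=\sum_{k=0}^{i-1}\alpha_{i-1,k}\,(F^{k+1}g-F^kg)=h\sum_{k=0}^{i-1}\alpha_{i-1,k}\,\Pl F^kg\le h\Pl V_{i-1}.
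\]
Since $V_0=g\le U$ and $V_i(0)=U(0)$, induction on $i$ shows that $V_i\le U$ on $[0,1]$. Thus $Bg=e^{-h}V_K(1)\le\T_hg$.

For B3, let $\ell(r):=e^{-|r|/\delta}/(2\delta)$ and let $\rho$ be its $K$-fold convolution, so that $A_\delta y=\rho*y$. Write $D\phi:=h(\phi+\phi')$. For $\phi$ as in Lemma~\ref{lem:sub}(iii), that lemma says that
\begin{equation}\label{eq:kernel}
h\Pl(\phi*y)\ge(D\phi)*y .
\end{equation}
The density $\rho$ has $K$ integrable weak derivatives. Taylor's formula for $v\mapsto e^{vh}\rho(r+vh)$ gives
\begin{equation}\label{eq:taylor}
e^h\rho(\cdot+h)=\sum_{k=0}^{K-1}\frac{D^k\rho}{k!}+\frac{D^K\mu}{K!},\qquad\mu:=K\int_0^1(1-v)^{K-1}e^{vh}\rho(\cdot+vh)\,\mathrm dv .
\end{equation}
For $0\le i\le K$, define
\[
\phi_i:=(1+D)^i\rho\qquad\text{and}\qquad\chi_i:=\phi_i+D^i(\mu-\rho).
\]
Then $\phi_{i+1}=\phi_i+D\phi_i$ and $\chi_{i+1}=\phi_i+D\chi_i$.

We claim that all these kernels are non-negative. As $h+h/\delta\le1/4$, we have $|D\ell|\le\ell/4$ and $e^{vh}\ell(\cdot+vh)\le e^{1/4}\ell$ for $v\in[0,1]$. Letting each factor $D$ or $1+D$ act on a different convolution factor of $\rho$, we obtain
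\[
\phi_i\ge(3/4)^i\rho,\qquad|D^i\rho|\le4^{-i}\rho,\qquad|D^i\mu|\le4^{-i}\mu\le4^{-i}e^{1/4}\rho .
\]
Hence $\chi_i\ge4^{-i}(3^i-1-e^{1/4})\rho\ge0$ for $i\ge1$, while $\chi_0=\mu\ge0$.

Let $g:=(\rho*y)(s)$, and evaluate all convolutions below at $s$. We show by induction that
\begin{equation}\label{eq:two}
F^ig\ge\phi_i*y\qquad\text{and}\qquad F^ig\ge\chi_i*y-h^i\qquad\text{for }0\le i\le K .
\end{equation}
For $i=0$, this holds because $\mu*y\le e^{1/4}g\le g+1$. Suppose that it holds for some $i<K$. Then Eqn.~\eqref{eq:kernel} applies to $\phi_i$ and $\chi_i$, and $F^{i+1}g=F^ig+h\Pl F^ig$ satisfies
\begin{align*}
F^{i+1}g&\ge\phi_i*y+h\Pl(\phi_i*y)\ge\phi_{i+1}*y,\\
F^{i+1}g&\ge\phi_i*y+h\Pl(\chi_i*y-h^i)\ge\chi_{i+1}*y-h^{i+1}.
\end{align*}

We now use the first inequality of Eqn.~\eqref{eq:two} for $i<K$ and the second for $i=K$. Since $\alpha_{K,K}(1)=1/K!$,
\[
e^hBg\ge\Biggl(\sum_{k=0}^K\alpha_{K,k}(1)(1+D)^k\rho+\frac{D^K(\mu-\rho)}{K!}\Biggr)*y-\frac{h^K}{K!}.
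\]
By Eqns.~\eqref{eq:gen} and~\eqref{eq:taylor}, the kernel in brackets is $e^h\rho(\cdot+h)$. Therefore $Bg\ge A_\delta y(s+h)-h^K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:graded}]
Let $s_j:=2^jL\delta_j=8^js_0$, $A_j:=A_{\delta_j}$ and $\Phi_j:=B_j^{7q2^j}$. A block $B_j$ covers a time $m\delta_j$, so $\Phi_j$ covers a time $7s_j=s_{j+1}-s_j$. The whole algorithm covers $2(s_J-s_0)+bm\delta=\tau$. Hence B2, monotonicity and the semigroup property give $g\le\T_\tau f$.

For the other inequality, we need two facts about $Z$. First, $\E e^{\pm Z/2}=(4/3)^K$ and $L\ge K$, so
\[
\Prob(|Z|>L)\le2(4/3)^Ke^{-L/2}\le2e^{-L/5}=:\zeta .
\]
In particular, $|\delta_jZ|\le s_j$ except with probability at most $\zeta$. Second, $Z$ has characteristic function $(1+\xi^2)^{-K}$, and
\[
\frac{1+\xi^2}{1+16\xi^2}=\frac1{16}+\frac{15}{16}\cdot\frac1{1+16\xi^2}
\]
is a characteristic function. So for $j<J$ there is a symmetric $Y_j$, independent of $Z$, such that $\delta_jZ+Y_j$ has the same distribution as $\delta_{j+1}Z$. It follows that $\E Y_j^2=30K\delta_j^2$ and
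\[
\Prob(|Y_j|>5s_j)\le\Prob(|\delta_jZ+Y_j|>4s_j)+\Prob(|\delta_jZ|>s_j)\le2\zeta .
\]
Put $e_j:=\E Y_j^2/(5s_j)=6(K/L)2^j\delta_0$. Then $\sum_{j<J}e_j\le6K\delta/(Ln)$.

\emph{The two ends.} By Eqn.~\eqref{eq:lip} and $0\le u\le1$,
\begin{equation}\label{eq:ends}
f\ge A_0u(s_0)-2s_0-\zeta\qquad\text{and}\qquad A_0u(s_0+\tau)\ge u(\tau)-2s_0-\zeta .
\end{equation}

\emph{Increasing the scale.} We have $A_{j+1}u(s_{j+1})=\E\,u(s_{j+1}+\delta_jZ+Y_j)$. Condition on $Z$. If $|Z|\le L$, then Eqn.~\eqref{eq:widen} applies with $r=s_{j+1}+\delta_jZ\ge7s_j$ and $a=5s_j$. Hence $A_{j+1}u(s_{j+1})\le A_ju(s_{j+1})+e_j+3\zeta$. Together with B1 and B3, this gives
\begin{equation}\label{eq:up}
\Phi_j\bigl(A_ju(s_j)\bigr)\ge A_{j+1}u(s_{j+1})-e_j-3\zeta-7q2^j\eta .
\end{equation}

\emph{The central run.} By B1 and B3,
\begin{equation}\label{eq:middle}
B_J^b\bigl(A_Ju(s_J)\bigr)\ge A_Ju(s_J+bm\delta)-b\eta .
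\end{equation}

\emph{Decreasing the scale.} Let $j<J$ and $s\ge s_J$. Put $\tilde u(r):=\E\,u(r+Y_j)$, so that $A_{j+1}u=A_j\tilde u$. Let $y$ be the subsolution obtained from $\tilde u$ by Lemma~\ref{lem:sub}(ii) with $s^*:=s+s_j$. Since $y$ and $\tilde u$ agree up to time $s^*$, we have $A_{j+1}u(s)\ge A_jy(s)-\zeta$. By B1 and B3,
\[
\Phi_j\bigl(A_{j+1}u(s)\bigr)\ge A_jy(s+7s_j)-\zeta-7q2^j\eta .
\]
Eqn.~\eqref{eq:narrow} with $r=s^*$ and $a=5s_j$ shows that $y(t)\ge u(t)-3e_j-2\zeta$ for $t=s+6s_j$. From then on both $y$ and $u$ evolve according to the semigroup, so this inequality holds for all $t\ge s+6s_j$. As $s+7s_j+\delta_jZ\ge s+6s_j$ except with probability at most $\zeta$, we obtain
\begin{equation}\label{eq:down}
\Phi_j\bigl(A_{j+1}u(s)\bigr)\ge A_ju(s+7s_j)-3e_j-4\zeta-7q2^j\eta .
\end{equation}

By B1, later blocks do not amplify a constant loss. We can therefore chain Eqns.~\eqref{eq:ends}--\eqref{eq:down} in the order of the algorithm, during which the time argument runs from $s_0$ to $s_0+\tau$. This yields
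\[
g\ge u(\tau)-4\sum_{j<J}e_j-4s_0-(7J+2)\zeta-(b+14qn)\eta .
\]
Since $s_0=L\delta/n^2$, the right-hand side is at least $u(\tau)-\eps'$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cost}]
Put $R:=\tau/\eps\ge8$, and note that $\tau\le R$ and $\eps\ge2/R$.

(a) Take $m:=\lceil C_0\ln R\rceil$, $K:=2m$ and $q:=2$. Let $n$ be the least power of two with $n\ge\max\{m,\sqrt{R/m}\}$, and let
\[
b:=\bigl\lceil\max\{\tau/m,\;64R/(mn)\}\bigr\rceil .
\]
Then $\delta\le\min\{1,\eps n/64\}$, so the first two terms of $\eps'$ sum to at most $32\delta/n\le\eps/2$. As $\eta=e^{-m/4}$, the other two are $O((R+m)e^{-m/4})$, with a constant that does not depend on $C_0$. For a large enough absolute constant $C_0$, they sum to at most $1/R\le\eps/2$. The number of evaluations is at most
\[
2m(b+28n)\le2\tau+O(\sqrt{mR}+m^2)=2\tau+O(\sqrt{R\ln R}).
\]

(b) Take $K:=\lceil3+6/\kappa\rceil$, $m:=1/8$, $q:=\lceil C_0\ln R\rceil$ and $b:=\lceil C_1\sqrt R\rceil$, with $C_1\ge8$. Let $n\ge1$ be the least power of two with $qn\ge\sqrt R$. Since $J\le\log_2R$, we can fix $C_0$, depending only on $\kappa$, such that $L\ge K$ and the third term of $\eps'$ is at most $1/R\le\eps/2$. In the rest of this part, implied constants depend on $\kappa$ but not on $C_1$.

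We have $qn=O(\sqrt R)$, $q^3=O(\sqrt R)$ and $\delta\le8\sqrt{\tau\eps}/C_1\le1$. The first two terms of $\eps'$ therefore sum to at most
\[
\delta\Bigl(\frac{192K}{\sqrt R}+\frac{q^3}{2R}\Bigr)=O(\delta/\sqrt R)=O(\eps/C_1).
\]
The assumption $\eps\le\tau^{-1-\kappa}$ is equivalent to $\tau\eps\le R^{-\kappa/(2+\kappa)}$. Hence all blocks have defect at most $\eta=(\delta/8)^K\le C_1^{-K}R^{-3/2}$, and the last term of $\eps'$ is $O(C_1^{1-K}/R)=O(\eps/C_1)$. A large enough $C_1$ gives $\eps'\le\eps$, with $K(b+14qn)=O(C_1\sqrt R)$ evaluations.

(c) Let $\omega:=\min\{\ln\tau,\sqrt{\eps\tau/\ln\tau}\}$, which tends to infinity. Take
\[
m:=\lceil\omega\ln\tau\rceil,\qquad K:=m+\lceil\sqrt{12m\ln\tau}\rceil,\qquad q:=2,\qquad b:=\lceil\tau/m\rceil,
\]
and let $n$ be the least power of two with $n\ge\max\{m,64/\eps\}$. Then $\delta\le1$ and $K/m\to1$. So eventually $K\le2m=L$, and consequently $\eta\le\tau^{-3}$. Also,
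\[
mn=O(m^2+m/\eps)=O(\ln^4\tau+\tau/\omega)=o(\tau).
\]
The first two terms of $\eps'$ sum to at most $32/n\le\eps/2$, and the other two are $O(\tau^{-2})=o(\eps)$. The number of evaluations is at most $K(b+28n)=(1+o(1))\tau$.
\end{proof}

\section{Extra material and proofs for Section~\ref{sec:lower}}

All operators in this appendix have the form
\[
[\Q g](x)=\lambda_x\Bigl(\min_{p\in\mathcal C_x}p\cdot g-g(x)\Bigr),
\]
where $0\le\lambda_x\le1$ and $\mathcal C_x$ is a finite non-empty set of probability vectors on $\X$. They are lower transition rate operators with $\norm{\Q}\le2$. A state with $\lambda_x=0$ is called absorbing. By Eqn.~\eqref{eq:ode}, the function $u_s:=\T_sf$ satisfies
\begin{equation}\label{eq:integral}
u_s(x)=e^{-\lambda_xs}f(x)+\int_0^s\lambda_xe^{-\lambda_x(s-r)}\min_{p\in\mathcal C_x}p\cdot u_r\,\mathrm dr .
\end{equation}

Each $\mathcal C_x$ consists of \emph{public} vectors, which are the same in all instances of a construction, and possibly some \emph{hidden} ones. The matrix that is returned with $\Q g$ uses a minimising vector in each row. Ties are broken by a fixed order in which the public vectors come first. Thus a hidden vector only affects an answer if it does strictly better than all public vectors of its row.

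For randomised methods we draw the instance at random. It then suffices to show that, for every fixed value of the method's internal randomness, the probability of success is at most $1/2$.

\begin{proof}[Proof of Proposition~\ref{prop:lowtime}]
The last inequality of the statement follows by distinguishing $\tau\le6$ from $\tau\ge6$. Let $H:=\max\{1,\lceil\tau-2\sqrt\tau\rceil\}$. Then $\sum_{i<H}\psi_\tau(i)\le1/4$: this follows from $e^{-\tau}\le1/4$ if $H=1$, and from Chebyshev's inequality otherwise.

Let $k:=5H$. The state space consists of disjoint layers $\X_0,\dots,\X_H$ of $12H^3$ states each. Fix $x_0\in\X_0$, and draw $x_l\in\X_l$ uniformly and independently for $l=1,\dots,H$. Let $f:=1-\mathbb I_{x_0}$. The states in $\X_0$ are absorbing. For $l\ge1$, every state in $\X_l$ has rate one, and its public vectors are the uniform distributions on the $k$-element subsets of $\X_{l-1}$. The state $x_l$ also has one hidden vector, the point mass at $x_{l-1}$.

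Induction on $l$ in Eqn.~\eqref{eq:integral} shows that, for all $s\ge0$,
\[
u_s(x_l)\le\sum_{i<l}\psi_s(i)\qquad\text{and}\qquad u_s(x)\ge(1-1/k)^l\quad\text{for }x\in\X_l\setminus\{x_l\}.
\]
The first bound uses the hidden vector. The second uses that every public vector puts mass at least $1-1/k$ outside $x_{l-1}$. Hence $u_\tau(x_H)\le1/4$, whereas $u_\tau\ge4/5$ elsewhere on $\X_H$. An output with error at most $1/4$ therefore has its unique minimum over $\X_H$ at $x_H$.

Consider a method that stops after at most $H-1$ queries, whatever the answers. In a \emph{reference run}, we answer its $i$-th query as if only $x_1,\dots,x_i$ had hidden vectors. The $i$-th query $g_i$ of this run depends only on $x_1,\dots,x_{i-1}$, and the output is independent of $x_H$.

The true answer to $g_i$ can differ from the reference answer only if, for some $l$ with $i\le l<H$, the value $g_i(x_l)$ is strictly below the average of the $k$ smallest values of $g_i$ on $\X_l$. Fewer than $k$ states of $\X_l$ have this property, and $x_l$ is independent of $g_i$. So the true run differs from the reference run with probability at most $H^2k/(12H^3)$. The reference output identifies $x_H$ with probability at most $1/(12H^3)$. The probability of success is thus at most $(5H^3+1)/(12H^3)\le1/2$, and $N^*(\tau,\eps)\ge H$.
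\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lowerror}]
Let $n$ be the largest even integer with $n\le\sqrt{\tau/\eps}/300$. By assumption, $n\ge\sqrt{\tau/\eps}/600\ge\tau$. We show that $n/2$ queries are not enough. We construct $f$ with values in $[-1,1]$; replacing it by $(f+1)/2$ at the end halves all differences between solutions.

\emph{The spiral.} Let $d:=4\lceil2\sqrt\tau\rceil\le11\sqrt\tau$ and $\theta:=2\pi/d$, so that $0.57\le\theta\sqrt\tau\le0.79$. Take a cycle $\mathbb Z/d\mathbb Z$ in which $x$ jumps to $x+1$ at rate one, with $f(x):=\cos(\theta x)$. Add an absorbing state $*$ with $f(*):=1$. On the cycle,
\[
u_s(x)=\operatorname{Re}\bigl(e^{\mathrm i\theta x}z(s)\bigr),\qquad z(s):=e^{(-\alpha+\mathrm i\beta)s},\quad\alpha:=1-\cos\theta,\quad\beta:=\sin\theta .
\]
We have $\beta\ge1/(2\sqrt\tau)$. For $s\in[0,\tau]$, we also have $0.7\le|z(s)|\le1$ and $|z'(s)|\le1/\sqrt\tau$.

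Let $r,s\in[0,\tau]$. If $\beta|r-s|\le\pi$, then comparing arguments gives
\[
|z(r)-z(s)|\ge1.4\sin(\beta|r-s|/2)\ge1.4\,\beta|r-s|/\pi .
\]
Otherwise, comparing moduli gives
\[
|z(r)-z(s)|\ge0.7\,\alpha|r-s|\ge0.7\,\pi\tan(\theta/2)\ge0.6/\sqrt\tau .
\]
In both cases,
\begin{equation}\label{eq:sep}
|z(r)-z(s)|\ge\frac{\min\{1,|r-s|\}}{5\sqrt\tau}.
\end{equation}

\emph{The probability vectors.} Put $h:=\tau/n\le1$ and $\sigma:=h/(5\sqrt\tau)$. For $i=1,\dots,n$, let $r_i:=(i-1/2)h$ and $z_i:=z(r_i)$. By Eqn.~\eqref{eq:sep}, $|z_i-z_j|\ge\sigma$ for $i\ne j$.

The values of $u_s$ at the states $0,d/4,d/2,3d/4$ are $\pm\operatorname{Re}z(s)$ and $\pm\operatorname{Im}z(s)$. Let $p_i$ put mass $|z_i|^2/4$ on $*$. Let it put masses $|\operatorname{Re}z_i|/2$ and $|\operatorname{Im}z_i|/2$ on those of the four states that make the contribution to $p_i\cdot u_s$ equal to $-\operatorname{Re}(\overline{z_i}\,z(s))/2$. The mass used so far is at most $1/4+1/\sqrt2<1$. Divide the rest equally between $0$ and $d/2$. Then
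\[
p_i\cdot u_s=\tfrac14\bigl(|z(s)-z_i|^2-|z(s)|^2\bigr).
\]
If $|s-r_i|\le h/20$, then $|z(s)-z_i|\le\sigma/4$, and $|z(s)-z_j|\ge3\sigma/4$ for $j\ne i$. So $p_j\cdot u_s\ge p_i\cdot u_s+\sigma^2/8$ for $j\neq i$, and therefore
\begin{equation}\label{eq:gap}
\min_{j\ne l}\tfrac12(p_j+p_l)\cdot u_s\ge p_i\cdot u_s+\sigma^2/16\qquad\text{whenever }|s-r_i|\le h/20 .
\end{equation}

\emph{The observers.} For every $S\subseteq\{1,\dots,n\}$ with $|S|=n/2$, add a state $o_S$ with rate $1/\tau$ and $f(o_S):=0$. Its public vectors are the midpoints $(p_j+p_l)/2$ with $j\ne l$. An independent fair coin decides whether $o_S$ has the hidden vectors $\{p_i\colon i\in S\}$ or none at all. No state jumps to an observer, so $u_\tau(o_S)$ depends only on the coin of $S$. By Eqns.~\eqref{eq:integral} and~\eqref{eq:gap}, its two possible values differ by at least
\[
\frac1{e\tau}\cdot\frac n2\cdot\frac h{10}\cdot\frac{\sigma^2}{16}=\frac{\tau}{8000\,e\,n^2}\ge\frac{90000}{8000\,e}\,\eps>4\eps .
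\]
After rescaling $f$, they still differ by more than $2\eps$.

\emph{The information in a query.} For a query $g$, let $i(g)$ be the first index that minimises $p_i\cdot g$. If $j\ne i(g)$, then $p_j\cdot g\ge\frac12(p_j+p_{i(g)})\cdot g$, so the hidden vector $p_j$ does not affect the answer. The answer is thus determined by the coins of the sets that contain $i(g)$. Reveal all these coins to the method. After $n/2$ queries, some set $S$ contains none of the indices $i(g)$, and given everything revealed its coin is still fair. The output at $o_S$ is then accurate with probability at most $1/2$. Hence $N^*(\tau,\eps)>n/2\ge\sqrt{\tau/\eps}/1200$.

For a deterministic method, one observer is enough. Run the method on the instance without hidden vectors, and then choose a set $S$ of size $n/2$ that avoids all the indices $i(g)$. Giving the observer the hidden vectors $\{p_i\colon i\in S\}$ changes none of the answers, but changes the solution by more than $2\eps$. These two instances have $d+2\le11\sqrt\tau+2$ states.
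\end{proof}

\end{document}
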